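# Generic Identifiability of Higher-order Probit Cognitive Diagnostic Models from Unlabeled Classes and Very Short Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

Higher-order Cognitive Diagnostic Models (CDMs) explain discrete attributes by continuous traits. Their identifiability has been established one layer at a time, which requires more than $2K$ items for $K$ attributes. We show that a probit higher-order layer can itself identify the attributes. For $K\ge3$ binary or ordinal attributes and almost all higher-order parameters, the unordered list of latent class proportions determines the number of attributes, their numbers of levels, and the profile of every class. This holds up to trivial relabeling, among all probit models with at least two attributes. Consequently, with $K\ge3$ binary attributes and Poisson, transformed-normal or gamma responses, an exploratory main-effect or all-effect model is generically identifiable among models with at most $K$ binary attributes if and only if its Q-matrix has no zero column. A single item can suffice. For binary responses, we prove generic identifiability under a matching condition on the Q-matrix, among models of the same measurement type with no more attributes or higher-order parameters. For dense main-effect models with $K\ge12$, the number of items needed is of order $\log K$ and is within four of the parameter-counting bound.

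**Keywords:** Cognitive Diagnostic Models; Functional Transcendence; Identifiability; Probit Model; Q-matrix.

## 1 Introduction

Cognitive Diagnostic Models (CDMs) describe an examinee by $K$ discrete attributes, with a Q-matrix recording which attributes each of $J$ items measures. Higher-order CDMs (de la Torre and Douglas, 2004) add continuous traits that explain why the attributes are correlated. Liu et al. (2024) combined a probit higher-order layer with binary, count and continuous responses and an unknown Q-matrix. They proved identifiability of these higher-order general-response CDMs (HO-GRCDMs) under several conditions. The Q-matrix must contain two identity submatrices, the remaining items must distinguish all profiles, and anchor items and a suitable higher-order loading pattern must be known.

Their proof identifies the bottom layer as if the attribute distribution were arbitrary, and only then turns to the traits. In such an argument the higher-order layer never helps. Yet it replaces $2^K-1$ free class proportions by at most $K(K+1)/2$ parameters. This paper asks how much of the work of identification that restriction can do.

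Two obstacles limit any argument that leaves the attribute distribution unrestricted. One is *labeling*. Mixture and tensor methods (Teicher, 1963; Allman et al., 2009) recover latent classes only as an unordered collection, and one must still decide which class has which profile. Kivva et al. (2021) and Zhang et al. (2026) do so under the subset condition, which says that no column of $Q$ contains another. Lee and Gu (2026) show that this condition is necessary when the attribute distribution and the item effects are unrestricted. The other obstacle is *counting*: $2^K-1$ free proportions cannot be recovered from fewer than $K$ binary items.

Earlier relaxations stay within these limits. Kern and Culpepper (2020) and Gu (2023) use attribute dependence to identify DINA models with two items for an attribute. Lin and Xu (2026) remove pure items from Boolean factor models and identify grouped proportions. We show that the probit layer overcomes both obstacles, and make three contributions.

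*First*, for $K\ge3$ and almost all higher-order parameters, the unlabeled class proportions determine the attributes among all probit models with at least two attributes (Theorem 1). No item information is used. The attributes may be ordinal, with unknown numbers of levels. The closest precedent we know is the recovery of *independent* binary components from unlabeled probabilities (Painsky et al., 2016).

*Second*, we obtain an exact condition for Poisson, transformed-normal and gamma responses (Theorem 2). With $K\ge3$ binary attributes, a main-effect or all-effect HO-GRCDM is generically identifiable among models with at most $K$ binary attributes exactly when every attribute is measured by some item. For subscale models with at least two attributes per trait, the higher-order loading pattern is identified too (Corollary 1). Liu et al. (2024) left both this fully exploratory setting and polytomous attributes for future work.

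*Third*, we treat binary tests too short to identify an unrestricted latent class model. We prove generic identifiability under a matching condition on $Q$, among models of the same measurement type with no more attributes or higher-order parameters (Theorem 3). For dense main-effect models with $K\ge12$, this determines the shortest identifiable test to within four items (Corollary 2). With 100 attributes and one trait, 14 items suffice, whereas the conditions of Liu et al. (2024) and Zhang et al. (2026) require at least 201.

Section 2 defines the models, Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Supplementary Material.

## 2 Model Setup

Write $[K]=\{1,\dots,K\}$. The attribute profile $\mathbf A$ takes values in a *grid* $G=\prod_{k=1}^K\{0,\dots,L_k-1\}$, where every $L_k\ge2$. The elements $\alpha$ of $G$ are the latent classes.

### 2.1 Bottom Data Layer

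Given $\mathbf A=\alpha$, the responses $R_1,\dots,R_J$ are independent. Each $R_j$ follows a known parametric family with parameter $\nu_{j,\alpha}$ and possibly an unknown item dispersion. We set $q_{jk}=1$ when $\nu_{j,\alpha}$ depends on $\alpha_k$, and write $\mathscr K_j=\{k:q_{jk}=1\}$.

For binary attributes and $s\ge1$, the *order-$s$ model* is

$$
\nu_{j,\alpha}=\sum_{S\subseteq\mathscr K_j,\ |S|\le s}\beta^j_S\,\alpha^S,\qquad \alpha^S=\prod_{k\in S}\alpha_k. \tag{1}
$$

The main-effect model has $s=1$ and the all-effect model has $s=K$. For binary responses, $f_j(\alpha)=P(R_j=1\mid\mathbf A=\alpha)$ equals either $\nu_{j,\alpha}$ (identity link) or $1/(1+e^{-\nu_{j,\alpha}})$ (logistic link).

### 2.2 Latent Layers

A *probit law* on $G$ is the distribution $\pi(\tau,C)$ of

$$
A_k=\#\{l:Z_k\le\tau_{k,l}\},\quad k\in[K],\qquad Z\sim N(0,C). \tag{2}
$$

Here $C$ is a positive definite correlation matrix and $\tau_{k,1}<\dots<\tau_{k,L_k-1}$ are finite. Let $\mathcal P(G)$ be the set of these laws. The one- and two-way margins of a probit law determine $(\tau,C)$.

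Liu et al. (2024) take $P(A_k=1\mid\theta)=\Phi(\theta^\top\lambda_1^k+\lambda_0^k)$ with $\theta\sim N(0,\Sigma)$. Divide $(\lambda_0^k,\lambda_1^k)$ by $(1+\lambda_1^{k\top}\Sigma\lambda_1^k)^{1/2}$ to get $(\tau_k,u^k)$. This gives (2) with $C_{kl}=u^{k\top}\Sigma u^l$ for $k\ne l$ (see also Fang et al., 2021). The change of parameters is a diffeomorphism, so it preserves null sets.

**Definition 1.** A *higher-order structure* is a polynomial map $\gamma\mapsto C(\gamma)$ from a connected open subset $\Gamma$ of a Euclidean space to positive definite correlation matrices, such that the closure of its image contains all one-factor matrices $C_{kl}=u_ku_l$, $u\in(-1,1)^K$. For binary attributes, its *dimension* $h$ is $K$ plus the dimension of the Zariski closure of $C(\Gamma)$.

Thus $h$ is the effective number of higher-order parameters. A single trait gives $h=2K$ when $K\ge3$.

Every loading pattern $Q^{(H)}$ with no zero row and free trait correlations gives a higher-order structure, because the trait correlations can tend to one. This includes the subscale model. The bifactor model also qualifies, because its group loadings can vanish. So do exploratory factor models and the model with unrestricted $C$.

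### 2.3 Generic Identifiability

A *relabeling* is a bijection between grids that permutes the attributes and reverses the order of the levels of some of them. Relabelings do not affect the distribution of the responses.

**Definition 2.** A model is *generically identifiable* among a class of competitors if the following holds for almost all values of its free parameters. Every competitor with the same response distribution has, after a relabeling, the same grid, thresholds, matrix $C$, item parameters and Q-matrix.

Only the true parameters are assumed generic. The competitors may have arbitrary parameter values.

## 3 Identifiability

### 3.1 Recovering Attributes from Unlabeled Classes

For a bijection $\sigma:G\to G'$, let $\sigma\pi$ be the law that gives $\sigma(\alpha)$ the probability $\pi_\alpha$.

**Theorem 1.** *Let $G$ have $K\ge3$ attributes, and fix any higher-order structure. For almost all $(\tau,\gamma)$, the law $\pi=\pi(\tau,C(\gamma))$ has the following property. If $G'$ is a grid with at least two attributes and $\sigma:G\to G'$ is a bijection with $\sigma\pi\in\mathcal P(G')$, then $\sigma$ is a relabeling.*

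In other words, there is essentially one way to arrange the numbers $\pi_\alpha$ in a multiway table that follows a probit law. Even the shape of the table is determined, and the competing correlation matrix is unrestricted.

The bounds on the numbers of attributes cannot be dropped. Every positive $2\times2$ table is a probit law, and so is every positive law of a single ordinal attribute.

The proof reduces generic recovery to classifying the permutations that preserve the whole model. This strategy also appears in the reconstruction of points from unlabeled distances (Boutin and Kemper, 2004). We carry out the classification using degenerate Gaussian limits.

### 3.2 Count and Continuous Responses

We call a normal, log-normal or logistic-normal response *transformed-normal*.

**Theorem 2.** *Let $K\ge3$, fix any higher-order structure, and let each response be Poisson, transformed-normal or gamma. Competitors use the same response families. They may have any grid with at least two attributes and at most $|G|$ classes, any probit law, and any item parameters.*

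*(a) For almost all $(\tau,\gamma)$, and for all item parameters such that the vectors $(\nu_{1,\alpha},\dots,\nu_{J,\alpha})$, $\alpha\in G$, are distinct, every competitor with the same response distribution is a relabeling of the true model.*

*(b) For binary attributes, the order-$s$ model is generically identifiable if and only if $Q$ has no zero column. This holds for every $s\ge1$ and $J\ge1$.*

Some bound on the size of the competitor is needed, since unmeasured attributes can always be added.

Part (b) covers a single all-effect item measuring all attributes. Without the higher-order layer, all $(2^K)!$ labelings of that model would fit equally well. It also covers the design Q-matrix in the response time application of Liu et al. (2024), which has no pure item and so falls outside their theorem.

**Corollary 1.** *In Theorem 2(b), suppose that $Q$ has no zero column. Suppose also that the true and competing models are subscale models in which every trait has at least two attributes. Then the number of traits, $Q^{(H)}$, the loadings and $\Sigma$ are generically identifiable together with $Q$, up to relabeling and the order and signs of the traits.*

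**Remark 1.** Theorem 1 applies whenever the unlabeled classes are identified. For example, Theorem 1 of Zhang et al. (2026) allows binary responses and has two conditions on $Q$. The first identifies the unlabeled classes, and the second is the subset condition. Within higher-order probit models with $K\ge3$, the second can be dropped.

### 3.3 Binary Responses

We now take attributes and responses to be binary. Call a set $M$ of attributes *matched* if there are distinct items $j(k)$, $k\in M$, with $q_{j(k),k}=1$.

**Theorem 3.** *Consider an order-$s$ model with identity or logistic link, at most $d$ coefficients per item, and a higher-order structure of dimension $h$. Suppose that every two attributes lie in a matched set of size $\mu\le K$, where*

$$
2^{\mu-s-2}>Jd+h. \tag{3}
$$

*Fix a competing higher-order structure with $K'\le K$ attributes and dimension at most $h$. Then the model is generically identifiable among all order-$s$ models with that structure, the same link, any Q-matrix, and at most $d$ coefficients per item.*

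The competing structure may be the true one. Since there are only countably many loading patterns, the conclusion also holds simultaneously for all patterns satisfying Definition 1 and the two bounds. For main-effect models, $d=K+1$ places no restriction on either Q-matrix.

The right side of (3) bounds the number of parameters. For fixed $s$, the matching therefore needs to be only logarithmic in that number. Parameter counting shows that little more is possible.

**Corollary 2.** *Let $K\ge12$. Consider the main-effect model with identity or logistic link, a true Q-matrix of all ones, and a higher-order structure of dimension $h$. Let $J_0$ be the least positive integer with $2^{J_0}>J_0(K+1)+h$.*

*(a) If $J<J_0$, the model is not generically identifiable, even when $Q$ and the higher-order structure are known.*

*(b) If $J\ge J_0+4$, it is generically identifiable among the competitors of Theorem 3, with $Q$ unknown.*

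We always have $J_0=\Theta(\log K)$. For a bounded number of traits, $J_0=\log_2K+\log_2\log_2K+O(1)$. When $K=100$ and there is one trait, $J_0=11$, and (3) already holds at $J=14$ because $2048>1614$.

The proof of Theorem 3 rests on a contrast between the layers. The bottom layer is algebraic in suitable coordinates, whereas Gaussian orthant probabilities are highly transcendental. A competitor with few parameters can then reproduce many response moments only by using the same orthant probabilities. We make this precise with the differential-form method of Ax (1971), in the Lie-algebraic form of Blázquez-Sanz et al. (2021). The new steps are to compute the Lie algebra for orthant probabilities and to show that it determines the attributes.

## 4 Discussion

A probit higher-order layer is a source of identification. For count and continuous responses and $K\ge3$, it reduces the conditions on $Q$ to the requirement that each attribute be measured. For binary main-effect models, it lowers the required test length from linear to logarithmic in $K$.

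Three limits suggest further work. *First*, the results are generic and concern the population distribution. They give no sample-size guarantee, and very short tests may need very large samples. They also do not imply accurate classification of individual examinees. *Second*, the proofs use the Gaussian form of the latent layers and do not cover a logit higher-order link. *Third*, condition (3) cannot hold for small $K$, and Theorem 3 excludes competitors with more higher-order parameters. We do not know the exact condition for binary responses.

## References

Allman, E. S., Matias, C., and Rhodes, J. A. (2009). Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics*, 37:3099–3132.

Ax, J. (1971). On Schanuel's conjectures. *Annals of Mathematics*, 93:252–268.

Blázquez-Sanz, D., Casale, G., Freitag, J., and Nagloo, J. (2021). A differential approach to Ax–Schanuel, I. arXiv:2102.03384.

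Boutin, M. and Kemper, G. (2004). On reconstructing $n$-point configurations from the distribution of distances or areas. *Advances in Applied Mathematics*, 32:709–735.

de la Torre, J. and Douglas, J. A. (2004). Higher-order latent trait models for cognitive diagnosis. *Psychometrika*, 69:333–353.

Fang, G., Guo, J., Xu, X., Ying, Z., and Zhang, S. (2021). Identifiability of bifactor models. *Statistica Sinica*, 31:2309–2330.

Gu, Y. (2023). Generic identifiability of the DINA model and blessing of latent dependence. *Psychometrika*, 88:117–131.

Kern, J. L. and Culpepper, S. A. (2020). A restricted four-parameter IRT model: The dyad four-parameter normal ogive (Dyad-4PNO) model. *Psychometrika*, 85:575–599.

Kivva, B., Rajendran, G., Ravikumar, P., and Aragam, B. (2021). Learning latent causal graphs via mixture oracles. *Advances in Neural Information Processing Systems*, 34.

Koyama, T. and Takemura, A. (2015). Calculation of orthant probabilities by the holonomic gradient method. *Japan Journal of Industrial and Applied Mathematics*, 32:187–204.

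Lee, S. and Gu, Y. (2026). On theoretical identifiability of discrete latent causal graphical models. arXiv:2505.18410.

Lin, M. and Xu, G. (2026). Characterizing identifiability in Boolean factor models. arXiv:2610.02682.

Liu, J., Lee, S., and Gu, Y. (2024). Exploratory general-response cognitive diagnostic models with higher-order structures. Manuscript, November 2024.

Menger, K. (1928). Untersuchungen über allgemeine Metrik. *Mathematische Annalen*, 100:75–163.

Painsky, A., Rosset, S., and Feder, M. (2016). Generalized independent component analysis over finite alphabets. *IEEE Transactions on Information Theory*, 62:1038–1053.

Plackett, R. L. (1954). A reduction formula for normal multivariate integrals. *Biometrika*, 41:351–360.

Rosenlicht, M. (1972). Integration in finite terms. *American Mathematical Monthly*, 79:963–972.

Rosenlicht, M. (1976). On Liouville's theory of elementary functions. *Pacific Journal of Mathematics*, 65:485–492.

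Teicher, H. (1963). Identifiability of finite mixtures. *Annals of Mathematical Statistics*, 34:1265–1269.

Yakowitz, S. J. and Spragins, J. D. (1968). On the identifiability of finite mixtures. *Annals of Mathematical Statistics*, 39:209–214.

Zhang, W., Wang, Y., and Gu, Y. (2026). Discrete causal representation learning. arXiv:2603.25017.

# Supplementary Material

Section A proves the results of Sections 3.1 and 3.2. Section B proves those of Section 3.3. The two sections are independent.

## A Proofs for Unlabeled Classes

### A.1 Limits of Probit Laws

A *limit law* is a law of the form (2) in which $C$ may be singular and the thresholds are weakly increasing in $[-\infty,\infty]$. This parameter set is compact. The law depends continuously on the parameters because each $Z_k$ has no atoms. Hence the limit laws form the closure of $\mathcal P(G)$.

Write $Z=W\xi$ with $\xi$ standard normal. The finite thresholds define hyperplanes in $\xi$-space, and the support points of a limit law correspond bijectively to the open cells of this arrangement.

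**Lemma 1.** *For a bijection $\sigma:G\to G'$, the set $B=\{(\tau,\gamma):\sigma\pi(\tau,C(\gamma))\in\mathcal P(G')\}$ is either null or the whole parameter space.*

*Proof.* A limit law with full support has finite, strictly increasing thresholds. Its matrix is also nonsingular. To see this, suppose $\sum_kw_kZ_k=0$ almost surely with $w\ne0$, and choose the sign of $w$ so that $\sum_kw_k\tau_{k,1}\ge0$. The event that $w_k(Z_k-\tau_{k,1})>0$ whenever $w_k\ne0$ then has probability zero, contradicting full support. So $\mathcal P(G')$ is closed in the open simplex, and $B$ is closed.

For any positive law $\pi'$ on $G'$, compute thresholds from its margins and tetrachoric correlations from the indicators $\mathbf 1\{A_k=0\}$. Call the result $\Psi(\pi')$. The bivariate normal distribution function has a positive derivative in the correlation and sweeps out the open Fréchet interval. Hence $\Psi$ is well defined and real-analytic.

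Near a point of $\mathcal P(G')$, the matrix in $\Psi(\pi')$ stays positive definite. There $\mathcal P(G')$ is defined by the analytic equation $\pi(\Psi(\pi'))=\pi'$. Thus $B$ is a closed analytic subset of a connected open set, and such a subset is either null or everything. □

Give a grid the $\ell_1$ metric. A point $b$ lies *between* $a$ and $c$ if this holds in every coordinate, or equivalently if $|a-c|=|a-b|+|b-c|$. Three points are *collinear* if one lies between the other two. A *chain* is a sequence of distinct points that is monotone in each coordinate.

A *corner* $c$ has every coordinate extreme, and $\bar c$ denotes the opposite corner. Pairs at distance one are *grid edges*, and pairs $\{c,\bar c\}$ are *diagonals*.

**Lemma 2.** *(a) If a limit law has exactly three support points, they are collinear.*

*(b) Let $c_1,c_2,c_3,\bar c_1,\bar c_2,\bar c_3$ be six distinct corners such that $c_1c_2$ and $c_2c_3$ are grid edges. No limit law puts mass $1/9$ on each $c_i$ and mass $2/9$ on each $\bar c_i$.*

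*Proof.* (a) Two nonparallel hyperplanes create at least four cells. So all the hyperplanes are parallel, and every attribute is monotone along their common normal.

(b) The two grid edges change two different binary coordinates. There is a third coordinate, because there are at least six corners. On the proposed support each of these three coordinates takes two values, so each is determined by a half-space. The sign patterns that occur are $+++$, $-++$, $--+$ and their negatives.

Each pair of hyperplanes produces all four sign patterns, so no two are parallel. Their normals are linearly dependent, since otherwise there would be eight cells. Projecting onto the span of the normals gives three lines in a plane. These pass through a common point $v$, since otherwise there would be seven cells. Thus $c_i$ and $\bar c_i$ correspond to opposite sectors with vertex $v$.

Around $v$, the angular density of the standard normal law in the unit direction $e$ is proportional to $\psi(v^\top e)$, where

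$$
\psi(x)=\int_0^\infty r\exp(-r^2/2-rx)\,dr .
$$

By the mean value theorem, $\psi(v^\top e)/\psi(-v^\top e)=1/2$ at some interior direction of each of the three sectors $c_i$. The function $\psi(x)/\psi(-x)$ is strictly decreasing. So $v^\top e$ takes the same value at three distinct points of the unit circle, which forces $v=0$. The ratio is then one, a contradiction. □

**Lemma 3.** *In a grid with at least two attributes, a pair $\{a,b\}$ is collinear with every third point if and only if it is a grid edge or a diagonal.*

*Proof.* Grid edges and diagonals clearly have this property. Take any other pair. If $a$ and $b$ agree in some coordinate, choose a third point between them and change that coordinate. If they differ in all coordinates, then after possibly exchanging them, some coordinate $k$ has a level beyond $b_k$ as seen from $a_k$. Take $a$ and move its $k$th coordinate to that level. In both cases the resulting point is not collinear with $a$ and $b$. □

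### A.2 Proof of Theorem 1

There are finitely many pairs $(G',\sigma)$. By Lemma 1, it suffices to show that $\sigma$ is a relabeling whenever $B$ is the whole parameter space. In that case, Definition 1 and continuity give:

$(*)$ $\sigma$ sends every limit law with $C_{kl}=u_ku_l$, $u\in[-1,1]^K$, to a limit law.

*Step 1: $\sigma$ preserves a graph.* The uniform law on a collinear triple has the form in $(*)$. Take $u_k=\pm1$ according to the direction of coordinate $k$, and take thresholds among $\pm\infty$ and $\pm\Phi^{-1}(2/3)$. By Lemma 2(a), $\sigma$ sends collinear triples to collinear triples.

Let $H(G)$ be the graph whose edges are the grid edges and the diagonals. By Lemma 3, $\sigma$ sends edges of $H(G)$ to edges of $H(G')$. Let $\mathcal D$ be the set of edges of $H(G)$ that are sent to diagonals. Distinct diagonals are disjoint, so the edges in $\mathcal D$ are disjoint.

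*Step 2: $\mathcal D$ contains no wall.* A *wall* is the set of all grid edges joining two given consecutive levels of a given attribute $k$. Suppose $\mathcal D$ contains one. Since $K\ge3$, the wall has three edges $\{b_i,b_i+\mathbf e_k\}$ such that $b_1,b_2,b_3$ is a chain with unit steps. The edges $b_1b_2$ and $b_2b_3$ are not in $\mathcal D$, by disjointness. Hence the points $c_i=\sigma(b_i)$ satisfy the hypothesis of Lemma 2(b), with $\bar c_i=\sigma(b_i+\mathbf e_k)$.

Consider the law with mass $1/9$ on each $b_i$ and $2/9$ on each $b_i+\mathbf e_k$. It has the form in $(*)$, with $u_k=0$ and the other coordinates as in Step 1. Its image contradicts Lemma 2(b).

*Step 3: the case $G\ne\{0,1\}^3$.* Here $n=\sum_k(L_k-1)\ge4$. A maximal chain runs between opposite corners in $n$ unit steps. Together with its diagonal, it forms a cycle of length $n+1$ in $H(G)$.

By a theorem of Menger (1928), a metric space with at least five points in which every triple is collinear embeds isometrically in the real line. So the images of the $n+1$ points can be ordered as a chain. Within a chain, a grid edge must join consecutive points and a diagonal must join the two ends. The image cycle has $n+1$ edges, so it uses all of these pairs. Therefore exactly one edge of each such cycle belongs to $\mathcal D$.

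Suppose that no diagonal belongs to $\mathcal D$. Then every maximal chain has exactly one edge in $\mathcal D$. Let $x_1,\dots,x_4$ indicate membership in $\mathcal D$ for the sides of a unit square, in cyclic order. The two routes between opposite vertices of the square extend to maximal chains that agree elsewhere. Hence $x_1+x_2=x_3+x_4$ and $x_2+x_3=x_4+x_1$, which gives $x_1=x_3$ and $x_2=x_4$. So $\mathcal D$ is a nonempty union of walls, contradicting Step 2.

Thus some diagonal belongs to $\mathcal D$. Every grid edge lies on a maximal chain joining the ends of that diagonal, so no grid edge belongs to $\mathcal D$. It follows that $\sigma$ sends each maximal chain, in order, to a maximal chain. Any two points lie on a common maximal chain, so $\sigma$ is an isometry.

An isometry preserves unit squares and therefore walls. Two distinct walls belong to different attributes exactly when some unit square has sides in both. Hence $\sigma$ acts attribute by attribute, and it is a relabeling.

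*Step 4: the case $G=\{0,1\}^3$.* Now $H(G)$ is the complete bipartite graph between the four even and the four odd vertices. In the graph of the $2\times4$ grid the corners have degree three, so $G'=\{0,1\}^3$.

One-factor matrices contain an open set of $3\times3$ correlation matrices. By $(*)$ and Lemma 1, applied with unrestricted $C$, we get $\sigma\mathcal P(G)\subseteq\mathcal P(G)$. The bijections with this property form a group $\mathcal G$ containing the relabelings. Steps 1 and 2 apply to each of its elements.

Number the even vertices $1,\dots,4$, and give each odd vertex the number of its opposite. The parity-preserving automorphisms of $H(G)$ are then the pairs $(g,g')\in S_4\times S_4$. The pairs $(g,g)$ are relabelings, and so is the map $c\mapsto\bar c$, which exchanges the parities.

If $\mathcal G$ contains anything other than relabelings, composing with these maps shows that it contains some $(1,g)$ with $g\ne1$. The set $\{g:(1,g)\in\mathcal G\}$ is then a nontrivial normal subgroup of $S_4$, so it contains all double transpositions. In particular, $\mathcal G$ contains the map that fixes the even vertices and adds $(1,1,0)$ modulo 2 to the odd ones. This map sends every edge in the third direction to a diagonal, contradicting Step 2. □

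### A.3 Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Distinct members of the Poisson, normal or gamma family are linearly independent (Teicher, 1963; Yakowitz and Spragins, 1968). Invertible transformations of a response and products across items preserve linear independence. So the response distribution determines the distinct class-conditional distributions and their weights.

Under the assumption of (a), there are $|G|$ of these. A competitor with at most $|G|$ classes is therefore obtained from the true model by a bijection $\sigma$ with $\sigma\pi\in\mathcal P(G')$. Theorem 1 shows that $\sigma$ is a relabeling.

For (b), suppose $Q$ has no zero column and $\alpha_k\ne\alpha'_k$. Choose $j$ with $q_{jk}=1$. Then $\nu_{j,\alpha}-\nu_{j,\alpha'}$ is a nonzero linear function of $\beta$. So (a) applies for almost all $\beta$. If column $k$ is zero, then $\tau_k$ does not affect the response distribution, and the model is not identifiable. □

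*Proof of Corollary 1.* Theorem 2 identifies $(\tau,C)$. Generically all entries of $C$ are nonzero, so the standardized loadings $u_k$ are nonzero in both models. We use the classical tetrad argument.

If $k$ and $l$ share a trait, rows $k$ and $l$ of $C$ are proportional outside columns $k$ and $l$. Otherwise, choose $k'\ne k$ on the trait of $k$ and $l'\ne l$ on the trait of $l$. With $\rho$ the correlation of these traits,

$$
C_{kk'}C_{ll'}-C_{kl'}C_{lk'}=u_ku_{k'}u_lu_{l'}(1-\rho^2)\ne0 ,
$$

so the rows are not proportional. Hence $C$ determines $Q^{(H)}$.

Proposition 2 of Liu et al. (2024) identifies the loadings and $\Sigma$ for known $Q^{(H)}$. It requires each trait to have at least three attributes, or two attributes and a nonzero correlation with another trait. This holds generically here. □

## B Proofs for Binary Responses

Put $p=Jd+h$ and $t=(\tau,C)$. For $I\subseteq[J]$ and $S\subseteq[K]$, define the matrix $T$ and the row vector $m$ by

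$$
F_I(\alpha)=\prod_{j\in I}f_j(\alpha)=\sum_ST_{S,I}\,\alpha^S,\qquad m_S=P(Z_k\le\tau_k\text{ for all }k\in S).
$$

Then $mT$ lists all moments $E\prod_{j\in I}R_j$. Primes refer to a competitor, so two models have the same response distribution exactly when $mT=m'T'$.

### B.1 Rank Bounds for the Bottom Layer

**Lemma 4.** *Under the assumptions of Theorem 3, the following hold for almost all $\beta$.*

*(a) The rank of $T$ is at least $2^\mu$. For each $S_0$ with $|S_0|\le2$, the rows indexed by $S\supseteq S_0$ have rank at least $2^{\mu-2}$.*

*(b) Let $f'\ne f$ be item functions on the same cube, with the same link and with predictors of degree at most $s$. Then $\operatorname{rank}(T-T')\ge2^{\mu-s-2}$.*

*Proof.* Let $M$ be a matched set of size $\mu$, and fix the attributes outside $M$. Consider the $2^\mu\times2^\mu$ matrix $(F_I(\alpha))$, where $\alpha$ ranges over this subcube and $I$ over sets of matched items. Its determinant is analytic in $\beta$. If each matched item depends exactly on its matched attribute, the matrix is a Kronecker product of invertible $2\times2$ matrices. So for almost all $\beta$, the $F_I$ span all functions on every such subcube.

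Taking the outside attributes to be zero shows that the rows of $T$ indexed by $S\subseteq M$ are independent. Choosing $M\supseteq S_0$ proves (a).

For (b), choose $j$ with $g=f_j-f'_j\ne0$. A nonzero multilinear polynomial of degree at most $s$ is nonzero on at least a fraction $2^{-s}$ of the cube. The link is injective, so the same holds for $g$. Thus $g$ is nonzero at $2^{\mu-s}$ or more points of one of the subcubes above. The functions $gF_I$ therefore span a space of dimension at least $2^{\mu-s}$.

Let $V=\operatorname{span}\{F_I-F'_I\}$, which has dimension $\operatorname{rank}(T-T')$. For $j\notin I$,

$$
gF_I=(F_{I\cup j}-F'_{I\cup j})-f'_j(F_I-F'_I)\in V+f'_jV .
$$

So every $gF_I$ lies in $V+f'_jV+f_jV+f_jf'_jV$. This gives $4\dim V\ge2^{\mu-s}$. □

### B.2 The Differential System of Orthant Probabilities

Let $\partial_k=\partial/\partial\tau_k$, and define the matrix $Y$ by $Y_{US}=(\prod_{k\in U}\partial_k)m_S$. Its row $\emptyset$ is $m$, and $Y_{US}=0$ unless $U\subseteq S$. The entry $Y_{UU}$ is the density of $Z_U$ at $\tau_U$, so $Y$ is invertible.

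The matrix $Y$ satisfies a Pfaffian system (compare Koyama and Takemura, 2015), which we derive directly. For $l\notin U$, we have $\partial_lY_{US}=Y_{U\cup l,S}$. The density $\phi_S$ of $Z_S$ satisfies $C_S\nabla\phi_S(z)=-z\phi_S(z)$. Integrating this identity gives

$$
\sum_lC_{kl}\,\partial_lY_{US}=-\tau_kY_{US},\qquad k\in U .
$$

These equations determine $\partial_lY_{US}$ for $l\in U$ by inverting $C_U$. Finally, $\partial Y/\partial C_{kl}=\partial_k\partial_lY$ for $k\ne l$ (Plackett, 1954). No coefficient depends on $S$. Hence

$$
dY=\mathcal AY,\qquad d\mathcal A=\mathcal A\wedge\mathcal A, \tag{4}
$$

where the second identity follows from the first because $Y$ is invertible. Here $\mathcal A$ is a matrix of rational one-forms in $t$, whose denominators are products of principal minors of $C$.

Put $r_U=\tau_U^\top C_U^{-1}\tau_U$. An *edge* is a pair $(U,S)$ with $S=U\cup\{k\}$ and $k\notin U$. For an edge, let $v^2=\operatorname{Var}(Z_k\mid Z_U)$ and define its *conditional threshold* $z=(\tau_k-E[Z_k\mid Z_U=\tau_U])/v$. With $\phi$ the standard normal density,

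$$
r_S-r_U=z^2,\quad Y_{US}=Y_{UU}\Phi(z),\quad Y_{SS}=Y_{UU}\phi(z)/v,\quad \mathcal A_{US}=v\,dz. \tag{5}
$$

**Lemma 5.** *On any higher-order structure, the functions $1$ and $r_U$, $U\ne\emptyset$, are linearly independent over $\mathbb R$.*

*Proof.* By continuity, a linear relation would also hold for one-factor matrices. For these, take $\tau=u$ and put $w_k=u_k^2/(1-u_k^2)$. The Sherman–Morrison formula gives $r_U=1-(1+\sum_{k\in U}w_k)^{-1}$. These rational functions of $w$ have distinct polar hyperplanes. □

### B.3 A Lie Algebra Attached to Two Models

Let $t(x)$ and $t'(x)$ be real-analytic families of probit parameters on a connected open set with coordinates $x_1,\dots,x_n$. Let $\mathbb F$ be the fraction field of the real-analytic functions on this set.

Let $\delta$ be the universal derivation from $\mathbb F$ to the Kähler differentials $\Omega_{\mathbb F/\mathbb R}$, extended to exterior powers. It respects algebraic relations only. For example, $\delta\Phi(x_1)\ne\phi(x_1)\delta x_1$. We use three classical facts.

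* **(F1)** Elements of $\mathbb F$ are algebraically independent over $\mathbb R$ if and only if their differentials are linearly independent over $\mathbb F$.
* **(F2)** If $\sum_ic_i\,\delta a_i/a_i+\delta b=0$ with $c_i\in\mathbb R$ and $a_i,b\in\mathbb F$, then $b$ is constant (Ax, 1971; Rosenlicht, 1976). The cited statement takes the $c_i$ independent over $\mathbb Q$. The general case follows by writing them as integer combinations of such numbers.
* **(F3)** For a nonconstant analytic function $z$, the functions $z$, $\phi(z)$ and $\Phi(z)$ are algebraically independent. This follows from the transcendence of $\phi$ and Liouville's theorem that $\Phi$ is not elementary (Rosenlicht, 1972).

Evaluate $\mathcal A$ at $t(x)$, with $\delta t$ in place of $dt$, and put

$$
\omega=Y^{-1}(\delta Y-\mathcal AY).
$$

Define $\omega'$ in the same way from $t'(x)$. Let $\mathfrak b$ be the Lie algebra of real matrices $X$ such that $X_{\emptyset\emptyset}=0$ and $X_{US}=0$ unless $U\subseteq S$. Write $E_{US}$ for the matrix units, and define $\mathfrak b'$ and $E'_{US}$ likewise.

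Choose an $\mathbb R$-basis $(\xi_a)$ of the real span of the entries of $\omega$ and $\omega'$. Write

$$
(\omega,\omega')=\sum_a(X_a,X'_a)\,\xi_a,\qquad \mathfrak h=\operatorname{span}_{\mathbb R}\{(X_a,X'_a)\}\subseteq\mathfrak b\oplus\mathfrak b' .
$$

A real linear relation among matrix entries holds on $\mathfrak h$ exactly when it holds for $(\omega,\omega')$. The next lemma is the step taken from Ax (1971) and Blázquez-Sanz et al. (2021).

**Lemma 6.** *The $\xi_a$ are linearly independent over $\mathbb F$, and $\mathfrak h$ is a Lie subalgebra.*

*Proof.* Let $\iota_i$ be contraction with $\partial/\partial x_i$, so that $\iota_i(a\,\delta b)=a\,\partial b/\partial x_i$. By the chain rule and (4), $\iota_i\omega=0$. The second identity in (4) gives $\delta(\delta Y-\mathcal AY)=\mathcal A\wedge(\delta Y-\mathcal AY)$, and hence $\delta\omega=-\omega\wedge\omega$. The same holds for $\omega'$. So the Lie derivatives $\iota_i\delta+\delta\iota_i$ annihilate every $\xi_a$.

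Take a shortest $\mathbb F$-linear relation among the $\xi_a$, with one coefficient equal to one. Each Lie derivative gives a shorter relation, which must be trivial. So all the coefficients are constant, contradicting independence over $\mathbb R$.

Now let $\ell$ be a real linear functional vanishing on $\mathfrak h$. Applying $\delta$ to $\ell(\omega,\omega')=0$ gives

$$
\sum_{a<b}\ell\big([X_a,X_b],[X'_a,X'_b]\big)\,\xi_a\wedge\xi_b=0 .
$$

By independence, $\ell$ vanishes on all these brackets. So they belong to $\mathfrak h$. □

We will sometimes replace $Y$ by $Yg$, where $g=\exp X$ for some $X\in\mathfrak b$ with zero diagonal. This conjugates $\omega$ and the first components of $\mathfrak h$, and it preserves every ideal of $\mathfrak b$.

For an edge $(U,S)$, put $P=\Phi(z)+g_{US}$. Substitute (5) into the $2\times2$ block of the definition of $\omega$ indexed by $U$ and $S$. This gives

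$$
\omega_{UU}=\frac{\delta e^{-r_U/2}}{e^{-r_U/2}}+\frac{\delta r_U}{2},\qquad
\omega_{SS}-\omega_{UU}=\frac{\delta\phi(z)}{\phi(z)}+z\,\delta z, \tag{6}
$$

$$
\omega_{US}=\delta P-\phi(z)\,\delta z-P\,(\omega_{SS}-\omega_{UU}). \tag{7}
$$

The first formula in (6) holds for every $U\subseteq[K]$.

Call $X\in\mathfrak b$ *regular* if the differences $X_{UU}-X_{SS}$, over ordered pairs $U\ne S$, are nonzero and distinct. A regular element can be diagonalized by a matrix $g$ as above. A subspace stable under bracketing with a regular diagonal element is spanned by diagonal matrices and matrix units. In particular, this is true of every ideal of $\mathfrak b$.

**Lemma 7.** *If $1$ and the functions $r_U(t(x))$, $U\ne\emptyset$, are linearly independent over $\mathbb R$, then $\mathfrak h$ projects onto $\mathfrak b$. The same statement holds for $t'$ and $\mathfrak b'$.*

*Proof.* By (6) and (F2), the forms $\omega_{UU}$, $U\ne\emptyset$, are independent over $\mathbb R$. So the projection contains elements with every possible diagonal. Choose a regular one and make it diagonal. The projection is now spanned by all diagonal matrices in $\mathfrak b$ and some matrix units.

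For each edge, $z^2=r_S-r_U$ is nonconstant. By (7), (F1) and (F3), $\omega_{US}\ne0$, so $E_{US}$ belongs to the projection. The units of the edges generate all other off-diagonal units in $\mathfrak b$. □

**Lemma 8.** *Let edges $(U,S)$ and $(U',S')$ have conditional thresholds $z$ and $z'$ in the two models, with $z$ nonconstant. Suppose that, for a real $\kappa\ne0$,*

$$
\omega'_{S'S'}-\omega'_{U'U'}=\omega_{SS}-\omega_{UU},\qquad \omega'_{U'S'}=\kappa\,\omega_{US}.
$$

*Then $\kappa=\pm1$ and $z'=\kappa z$.*

*Proof.* By (6) and (F2), $z^2-z'^2$ is a constant $c$. Hence $\phi(z')=e^{c/2}\phi(z)$ and $\delta z'=(z/z')\delta z$. Put $w=(P'-\kappa P)/\phi(z)$. By (7), the second assumption becomes

$$
\delta w=\big(zw+e^{c/2}z/z'-\kappa\big)\,\delta z .
$$

By (F1), $w$ is algebraic over $\mathbb R(z)$. In the finite extension $\mathbb R(z,z',w)$ of $\mathbb R(z)$, we therefore have

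$$
dw/dz-zw=e^{c/2}z/z'-\kappa .
$$

Let $w_0\in\mathbb R(z)$ be the normalized trace of $w$. The trace commutes with $d/dz$. If $c\ne0$, then $z'\notin\mathbb R(z)$ and $z/z'$ has trace zero, so $dw_0/dz-zw_0=-\kappa$. If $c=0$, then $z'=\epsilon z$ with $\epsilon=\pm1$, and $dw_0/dz-zw_0=\epsilon-\kappa$.

A rational function $w_0$ for which $dw_0/dz-zw_0$ is constant has no poles, and comparing degrees then gives $w_0=0$. So that constant is zero. This rules out $c\ne0$ and gives $\kappa=\epsilon$. □

### B.4 Proof of Theorem 3

Condition (3) forces $K\ge3$. Fix $\beta$ satisfying Lemma 4, and fix one of the finitely many competing Q-matrices. We show that the set of $x=(\tau,\gamma)$ admitting an equivalent competitor other than a relabeling is null. The exceptional set in $(\beta,x)$ is $\sigma$-compact, so Fubini's theorem then completes the proof.

Let $y$ denote the competitor's parameters. For the identity link we allow all real coefficients, which only enlarges the class of competitors. Consider the pairs $(x,y)$ that satisfy $mT=m'T'$ and are not related by a relabeling. They form an analytic subset of an open set, and hence a countable union of analytic submanifolds.

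Suppose their projection to $x$ is not null. By Sard's theorem, the projection from one of these submanifolds is a submersion at some point. So there is an analytic family $y(x)$ of such competitors on a connected open set. We apply Section B.3 to this family and derive a contradiction. By Lemmas 5 and 7, $\mathfrak h$ projects onto $\mathfrak b$.

*Step 1: a dimension bound.* We claim that

$$
\dim_{\mathbb F}N\le p,\qquad N=\operatorname{span}_{\mathbb F}\{mXT-m'X'T':(X,X')\in\mathfrak h\}. \tag{8}
$$

The values of $f'$ are rational functions of at most $Jd$ quantities, namely the coefficients or their exponentials. The entries of $t'$ have transcendence degree at most $h$. So the $\mathbb F$-span $\mathcal V$ of $\delta x$, $\delta t'$ and $\delta f'$ has dimension at most $n+p$. The map $(\iota_1,\dots,\iota_n):\mathcal V\to\mathbb F^n$ is onto, so its kernel has dimension at most $p$.

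The entries of $t$ are polynomials in $x$. Hence $\delta m\equiv m\omega$ and $\delta m'\equiv m'\omega'$ modulo $\mathcal V$. Applying $\delta$ to $mT=m'T'$ shows that all entries of

$$
m\omega T-m'\omega'T'=\sum_a(mX_aT-m'X'_aT')\,\xi_a
$$

lie in $\mathcal V$. They are also annihilated by every $\iota_i$, so they span a space of dimension at most $p$. The $\xi_a$ are independent over $\mathbb F$, and (8) follows.

*Step 2: the competitor is tied to all pairs of attributes.* The set $\mathfrak n=\{X:(X,0)\in\mathfrak h\}$ is an ideal of $\mathfrak b$. Call $(U,S)$ *low* if $U\subsetneq S$ and $|S|\le2$. We claim that

$$
E_{US}\notin\mathfrak n\quad\text{for every low }(U,S). \tag{9}
$$

Otherwise, taking brackets gives $E_{\emptyset S_1}\in\mathfrak n$ for all $S_1\supseteq S$. Since $m_\emptyset=1$, the vector $mE_{\emptyset S_1}T$ is row $S_1$ of $T$. So all these rows lie in $N$. Lemma 4(a) and (8) give $2^{\mu-2}\le p$, contradicting (3).

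*Step 3: $\mathfrak h$ projects onto $\mathfrak b'$.* Let $1\le|S|\le2$, and suppose that $(X,X')\in\mathfrak h$ and $X'$ has zero diagonal. Choose an element of $\mathfrak h$ with first component $E_{\emptyset S}$, and bracket it $i$ times with $(X,X')$. For large $i$ the second component vanishes, so the first lies in $\mathfrak n$. Its $(\emptyset,S)$ entry is $(-X_{SS})^i$. Ideals are spanned by diagonal matrices and matrix units, so (9) forces $X_{SS}=0$.

Thus, on $\mathfrak h$, the entry $X_{SS}$ is a linear combination of the diagonal entries of $X'$. By (6) and (F2), $r_S$ is a linear combination of $1$ and the $r'_U$. In particular, $r_S\in\mathbb R(t')$. Now

$$
r_{\{k\}}=\tau_k^2,\qquad (1-C_{kl}^2)\,r_{\{k,l\}}=\tau_k^2-2C_{kl}\tau_k\tau_l+\tau_l^2 .
$$

So $t$ is algebraic over $\mathbb R(t')$, and $t'$ has transcendence degree at least $h$.

The competing structure has an irreducible Zariski closure of dimension at most $h$. Therefore every polynomial relation satisfied by $t'(x)$ holds on that whole structure. Lemmas 5 and 7 now show that $\mathfrak h$ projects onto $\mathfrak b'$.

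*Step 4: matching the attributes.* Choose an element of $\mathfrak h$ with both components regular, and conjugate to make both diagonal. Then $\mathfrak h$ is the sum of its eigenspaces for bracketing with this element. The zero eigenspace consists of diagonal pairs. Each other eigenspace involves at most one matrix unit from each model.

By (9), the eigenspace belonging to a low pair $(U,S)$ is a line spanned by some $(E_{US},\kappa E'_{U'S'})$ with $\kappa\ne0$. Call $(U',S')$ the *partner* of $(U,S)$. Distinct low pairs have distinct partners. Every $(X,X')\in\mathfrak h$ satisfies

$$
X'_{U'S'}=\kappa X_{US},\qquad X'_{S'S'}-X'_{U'U'}=X_{SS}-X_{UU}. \tag{10}
$$

The second identity holds because the diagonal part of $(X,X')$ lies in $\mathfrak h$ and preserves that line.

The partner of a low edge is an edge. Otherwise $E'_{U'S'}$ would be a bracket of two off-diagonal units. Lift these to eigenvectors in $\mathfrak h$. Their first components have zero diagonal, so the first component of their bracket vanishes at every edge. This contradicts (10).

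Let $e_k$ be the partner of $(\emptyset,\{k\})$, and let $e_{kl}$ be the partner of $(\{k\},\{k,l\})$. Denote the corresponding constants by $\kappa_k$ and $\kappa_{kl}$. We have

$$
[E_{\emptyset,k},E_{k,kl}]=E_{\emptyset,kl}=[E_{\emptyset,l},E_{l,kl}]. \tag{11}
$$

So $\{e_k,e_{kl}\}$ and $\{e_l,e_{lk}\}$ are the two increasing paths across one square of the competitor's cube. Hence $e_k$ and $e_l$ share their lower endpoint, share their upper endpoint, or are opposite sides of that square.

The last case is impossible. For a third index $i$, the edge $e_i$ shares a square with each of $e_k$ and $e_l$. It cannot be parallel to them, because the cube has no triangles. So it meets both, and it must be $e_{kl}$ or $e_{lk}$. This contradicts the distinctness of partners.

The $K$ edges $e_k$ therefore meet pairwise. Since there are no triangles, they have a common endpoint, which is lower for all of them or upper for all of them. As $K'\le K$, we get $K'=K$, and this endpoint is $\emptyset$ or $[K]$.

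Suppose it is $[K]$. Consider the ideals

$$
\mathfrak a=\operatorname{span}\{E_{\emptyset S}:S\ne\emptyset\},\qquad \mathfrak c'=\operatorname{span}\{E'_{U,[K]}:U\ne[K]\}.
$$

The units $E_{\emptyset,k}$ generate $\mathfrak a$ as an ideal. So every element of $\mathfrak a$ lifts to an element of $\mathfrak h$ with second component in $\mathfrak c'$. Ideals are preserved by conjugation, so this is also true in the coordinates of (8).

For $X'\in\mathfrak c'$, the vector $m'X'T'$ is a multiple of row $[K]$ of $T'$. Thus every row of $T$ except row $\emptyset$ lies in the span of $N$ and that one row. This gives $2^\mu\le p+2$, contradicting (3).

The common endpoint is therefore $\emptyset$. After renumbering the competitor's attributes, $e_k=(\emptyset,\{k\})$ and $e_{kl}=(\{k\},\{k,l\})$.

*Step 5: the probit parameters agree.* By (10) and Lemma 8, all $\kappa_k$ and $\kappa_{kl}$ are signs, and $\tau'_k=\kappa_k\tau_k$. Put $\rho=C_{kl}$ and $\tilde\rho=\kappa_k\kappa_lC'_{kl}$. Lemma 8 applied to $e_{kl}$ gives

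$$
\frac{\tau_l-\tilde\rho\,\tau_k}{\sqrt{1-\tilde\rho^2}}=\kappa_l\kappa_{kl}\,\frac{\tau_l-\rho\,\tau_k}{\sqrt{1-\rho^2}} .
$$

Identity (11) gives $\kappa_k\kappa_{kl}=\kappa_l\kappa_{lk}$. So the equation with $k$ and $l$ exchanged carries the same sign. Adding the two equations and cancelling $\tau_k+\tau_l$ yields

$$
\sqrt{\frac{1-\tilde\rho}{1+\tilde\rho}}=\kappa_l\kappa_{kl}\sqrt{\frac{1-\rho}{1+\rho}} .
$$

The sign must be positive, and then $\tilde\rho=\rho$. After reversing the competitor's attributes with $\kappa_k=-1$, we have $t'=t$.

*Step 6: the items agree.* The relabeled competitor still has predictors of degree at most $s$, and Step 1 still applies to it. Now $\omega'=\omega$, so $\mathfrak h=\{(X,X):X\in\mathfrak b\}$. By (8), the rows of $T-T'$ other than row $\emptyset$ have rank at most $p$. Row $\emptyset$ is a combination of them, because $m(T-T')=0$ and $m_\emptyset=1$.

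Hence $\operatorname{rank}(T-T')\le p<2^{\mu-s-2}$ at every $x$. Lemma 4(b) gives $f'=f$. The competitor was therefore a relabeling of the true model, which is the desired contradiction. □

### B.5 Proof of Corollary 2

(a) If $J<J_0$, the parameters $(\beta,\tau,C)$ have dimension $J(K+1)+h>2^J-1$. By the constant rank theorem, almost every parameter value lies on a fiber of positive dimension. There are only finitely many relabelings, so the model is not generically identifiable.

(b) We have $h\le K(K+1)/2$. For $K\ge12$,

$$
2^{K-4}>(K-4)(K+1)+K(K+1)/2,
$$

so $J_0\le K-4$. Clearly also $J_0\ge4$. For $J=J_0+4$, every set of $J$ attributes is matched, and

$$
2^{J-3}=2\cdot2^{J_0}>2J_0(K+1)+2h\ge J(K+1)+h .
$$

Theorem 3 therefore applies with $\mu=J$, $s=1$ and $d=K+1$.

For a longer test, apply this conclusion to every subtest of $J_0+4$ items. Generically the numbers $|\tau_k|$ are nonzero and distinct, so all subtests yield the same relabeling. □
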